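# Optimal Two-Round Summary Algorithms for Balanced Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the balanced $k$-center problem, a weighted point set must be assigned to $k$ centers of capacity $L$ so that the longest assignment distance is as small as possible. We consider the problem with soft capacities, in general metric spaces, in the massively parallel computation (MPC) model. The best known two-round algorithm, due to Mirjalali and Zarrabi-Zadeh, has approximation factor $5\alpha+2$, which is 27 for the best published sequential factor $\alpha=5$. We first obtain factor 13, deterministically and with the same rounds, space and communication. We then give a randomized two-round algorithm with factor 6, in which each machine sends a summary of size polynomial in $k$ and polylogarithmic in the total weight. With running time exponential in $k$, the factor drops to 5. Both factors are optimal for algorithms that choose the centers from small local summaries: 5 unconditionally, and 6 in polynomial time unless NP = RP. We also obtain a one-pass streaming algorithm with factor $13+\varepsilon$ and $O(k)$ memory, for any fixed $\varepsilon>0$.

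**Keywords** Capacitated $k$-center; Parallel algorithms; Composable summaries; Lower bounds; Data streams.

## 1 Introduction

Many clustering tasks limit the load that one cluster may carry. In the *weighted balanced $k$-center* problem, every input point has a demand, and $k$ centers of capacity $L$ are opened at input points to serve these demands. A demand may be split, and several centers may be opened at the same point. The goal is to minimize the largest distance over which demand is served.

In the MPC model, the $n$ input points are spread arbitrarily over $m$ machines, which alternate local computation with rounds of communication. The usual way to cluster in two rounds is to send a summary of each part to a central machine, which chooses the centers and reports back. Capacities make this difficult. A single point missing from the summaries can decide whether a set of centers is feasible, and the central machine must divide the capacities exactly among machines whose data it has not seen.

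**Related work.** Without capacities, the greedy algorithm of Gonzalez [8] gives factor 2, and Malkomes et al. [11] obtain factor 4 in two rounds. For uniform capacities, Bar-Ilan et al. [2] gave a sequential 10-approximation. Khuller and Sussmann [10] improved it to 6, and to 5 for soft capacities. Cygan et al. [7] and An et al. [1] handled non-uniform capacities by moving fractional centers along trees.

In the MPC model, Bateni et al. [3] introduced mapping coresets and obtained factor $32\alpha$, where $\alpha$ is the factor of a sequential algorithm. The closest work to ours is that of Mirjalali and Zarrabi-Zadeh [13]. Their main theorem gives factor $5\alpha+2$ in two rounds, with $O(n/m+mk)$ space and $O(k)$ average communication per machine. To our knowledge, this is the best previous bound for general metrics. They also give factor $5+\varepsilon$ in doubling metrics. In the streaming model, they obtain for general metrics a constant factor with $O(kn^\varepsilon)$ memory, or factor $O(\log n)$ with $O(k\log n)$ memory. Sampling-based coresets are known for capacitated $k$-median and $k$-means [5, 15], but they preserve sums of distances rather than the maximum.

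**Our results.** All results below hold in every metric space, and violate neither the capacities nor the number of centers. We write $W$ for the total weight.

- We give a deterministic polynomial-time two-round algorithm with factor **13**, using $O(n/m+mk)$ space and $O(k)$ average communication per machine (Theorem 5). This improves the factor 27 of [13] with the same resources.
- Our main result is a randomized polynomial-time two-round algorithm with factor **6** (Theorem 14). It uses larger summaries, of $O(k^6\log n\log W)$ words per machine. The same summaries give factor **5** in time exponential in $k$ (Theorem 9). In comparison, $5\alpha+2$ is 7 even with an exact sequential algorithm.
- These two factors are optimal for summary algorithms, as defined in Section 2.2, even if each machine may send $(km)^{O(1)}n^{1-\Omega(1)}$ points (Theorem 15). The bound of 6 assumes NP $\ne$ RP.
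- We give a one-pass streaming algorithm with factor $13+\varepsilon$ whose memory, in words, is independent of $n$ (Theorem 16).

## 2 Preliminaries

The input is a set $S=S_1\cup\dots\cup S_m$ of $n\ge2$ points with a metric $d$, where machine $i$ holds $S_i$ and $|S_i|=O(n/m)$. The weights $w(p)$ are positive integers, and $W=w(S)\le kL$. Weights, multiplicities and similar quantities are extended to sets by summation. We put $B(A,\rho)=\{p\in S: d(p,A)\le\rho\}$, with $B(\emptyset,\rho)=\emptyset$. A word holds a point, a distance, or a number of $O(\log(kL))$ bits.

### 2.1 Balanced Clustering

A solution consists of a set $M\subseteq S$, integer multiplicities $\nu$ with $\nu(M)\le k$, and an integral assignment of all weight in which each $c\in M$ receives at most $L\nu(c)$. We fix an optimal solution, of cost OPT, and regard it as $k$ separate *optimal centers* of capacity $L$.

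By Hall's theorem, a weighted set $P$ can be assigned within distance $\rho$ to a set $M$ with integer capacities $q$ if and only if
$$w(P\cap B(A,\rho))+q(M\setminus A)\ge w(P)\qquad\text{for all }A\subseteq M. \tag{1}$$

Our flow computations on point sets run in polynomial time and linear space. Their uncapacitated arcs form a bipartite graph that is determined by distances and need not be stored. We augment along widest paths, and keep the used uncapacitated arcs a forest by cancelling cycles, as in [13, Lemma 3].

### 2.2 Coresets and Summaries

A *$\delta$-coreset* is a set $T\subseteq S$ with a map $\pi:S\to T$ such that $d(p,\pi(p))\le\delta\cdot\mathrm{OPT}$ for all $p$. Its weights are $w_T(q)=w(\pi^{-1}(q))$. If each machine selects $k$ points by the algorithm of Gonzalez, their union is a 2-coreset [13, Lemma 2].

In a *summary algorithm*, each machine sends some of its points to a central machine, along with any further information. This message may depend on its own points, their weights and mutual distances, the global parameters, and random bits. The central machine can evaluate distances only between points it has received, and it chooses the centers among them. The algorithm of [13] has this form, and so do ours. In our second round, machine $i$ receives $M$, a radius, and integer *quotas* $q_i(c)$ with $\sum_i q_i(c)\le L\nu(c)$. It then assigns $S_i$ within these quotas by a flow computation.

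The central machine works with a guess $r$ of OPT. It uses $r$ only in comparisons $d(x,y)\le jr$, where $x,y$ are received points and $j$ belongs to a fixed finite set. It tries the values $d(x,y)/j$ in increasing order and stops at the first success. If a lower bound $r_0\le\mathrm{OPT}$ is prescribed, it starts with $r_0$ and skips smaller values. The largest candidate not exceeding OPT gives the same comparisons as OPT. Hence, if a procedure succeeds for $r=\mathrm{OPT}$, the accepted guess is at most OPT.

### 2.3 Nets and Rounding

The next three lemmas restate the ideas of Khuller and Sussmann [10] in terms of fractional centers, as in [1, 7]. A set is *$\ell$-connected* if its pairs at distance at most $\ell$ form a connected graph.

**Lemma 1.** *Given an $\ell$-connected set $P$ and $x\in P$, we can compute a* net *$M\subseteq P$ and a tree on $M$ rooted at $x$ such that the points of $M$ are more than $2r$ apart, $P\subseteq B(M,2r)$, and every tree edge has length at most $\ell+2r$.*

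*Proof.* Start with $M=\{x\}$. While $P\not\subseteq B(M,2r)$, take the uncovered point closest to $M$ and add it as a child of its nearest point in $M$. Some uncovered point is within $\ell$ of a covered point, so the new edge has length at most $\ell+2r$. □

**Lemma 2.** *Let $M$ be a net of $P$, let $v$ be non-negative weights on $P$, and let $\rho\ge2r$. We can compute numbers $y(c)\ge1$ and a fractional assignment of $v$ to $M$ within distance $\rho$ such that each $c\in M$ receives at most $Ly(c)$, and*
$$y(M)=\max_{A\subseteq M}\Big(|A|+\frac{v(P\setminus B(A,\rho))}{L}\Big).$$

*Proof.* Assign as much weight as possible within distance $\rho$, with capacity $L$ at each net point. By the max-flow min-cut theorem, the amount assigned is $\min_A\big(v(P\cap B(A,\rho))+L|M\setminus A|\big)$. Send the remaining weight to the nearest net points, and let $L(y(c)-1)$ be the amount of it sent to $c$. Summing over $c$ gives the formula. □

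**Lemma 3.** *Given a rooted tree on $M$ and numbers $y(c)\ge1$, we can compute integers $\nu(c)\ge1$ such that $\nu(M)=\lfloor y(M)\rfloor$, and $\nu(Z)\ge y(Z)-j$ for every $Z\subseteq M$ that induces $j$ components in the tree.*

*Proof.* Let $Y_c$ be the sum of $y$ over the subtree of $c$. Set $\nu(c)=\lfloor Y_c\rfloor-\sum_{c'}\lfloor Y_{c'}\rfloor\ge1$, where $c'$ ranges over the children of $c$. For a connected set $Z$ with top vertex $z$, the sum telescopes to $\nu(Z)=\lfloor Y_z\rfloor-\sum_{c'}\lfloor Y_{c'}\rfloor$, where now $c'$ ranges over the vertices outside $Z$ whose parent is in $Z$. This is at least $y(Z)-1$, and equals $\lfloor y(M)\rfloor$ for $Z=M$. □

## 3 MPC Algorithm with Linear Communication

The algorithm of [13] runs a sequential algorithm on a $\delta$-coreset. This gives factor $(2\delta+1)\alpha+\delta$, which is $11\delta+5$ for $\alpha=5$. We avoid much of this loss by building nets at the scale of the original optimum, rather than that of the coreset's optimum.

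**Algorithm 1** Clustering a Coreset

*Input:* a $\delta$-coreset $T$ and a guess $r$

1. Split $T$ into its maximal $(2\delta+1)r$-connected subsets.
2. In each subset, compute a net $M$ by Lemma 1, and compute $y$ by Lemma 2 with weights $w_T$ and radius $(\delta+2)r$.
3. In each net, increase $y$ at the root to round $y(M)$ up to an integer, and compute $\nu$ by Lemma 3.
4. Succeed if at most $k$ centers are opened in total.

**Theorem 4.** *Given a $\delta$-coreset, Algorithm 1 yields a $(4\delta+5)$-approximation.*

*Proof.* We first show that the algorithm succeeds for $r=\mathrm{OPT}$. Let $C$ be a subset from line 1, with net $M$, and let $k^*_C$ count the optimal centers $o$ with $\pi(o)\in C$. If $o$ serves $p$, then $d(\pi(p),\pi(o))\le(2\delta+1)r$. So these $k_C^*$ centers serve all of $\pi^{-1}(C)$.

For $A\subseteq M$, choose an optimal center serving each point of $A$. The chosen centers are distinct, are counted in $k_C^*$, and serve only points of $B(A,2r)$. Therefore
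$$w_T\big(C\setminus B(A,(\delta+2)r)\big)\le(k^*_C-|A|)L.$$
Lemma 2 gives $\lceil y(M)\rceil\le k^*_C$, so at most $k$ centers are opened.

Now let $r$ be any guess. We verify (1) for $C$, with capacities $L\nu$ and radius $\rho=(3\delta+5)r$. For $A=\emptyset$, it holds because $\nu(M)=y(M)$. Otherwise, let $Z=M\setminus A$ induce $j$ components. Each contains a vertex with a tree neighbor in $A$, at distance at most $(2\delta+3)r$. All weight that Lemma 2 assigns to these $j$ vertices or to $A$ lies in $B(A,\rho)$. The remaining weight is at most $L(y(Z)-j)\le L\nu(Z)$, as required.

Thus $T$ can be assigned within distance $(3\delta+5)r$. Replacing each unit of coreset weight by the input unit it represents adds at most $\delta\cdot\mathrm{OPT}$. □

**Theorem 5.** *Weighted balanced $k$-center has a deterministic polynomial-time two-round MPC algorithm with approximation factor 13, using $O(n/m+mk)$ space and $O(k)$ average communication per machine.*

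*Proof.* In the first round, the machines send the 2-coreset of Section 2.2. The central machine applies Theorem 4 with $\delta=2$ and computes an integral assignment of the coreset. The quota $q_i(c)$ is the weight assigned to $c$ from the coreset points of machine $i$. Every message has $O(k)$ words. □

## 4 MPC Algorithms with Optimal Factors

We now replace coresets by random samples. A sample estimates weights only approximately, while capacities must be met exactly. We therefore sample from highly connected sets, in which enlarging a union of balls gains more weight than the sampling error loses. Throughout this section,
$$\gamma=\frac1{2k},\qquad \theta=\frac1{8k},\qquad \zeta=\frac1{8k^2},\qquad \eta=\frac1{200k^2},\qquad s=\Big\lceil\frac{(k+4)\ln n}{\eta^2}\Big\rceil .$$

### 4.1 The Summary

Splitting a graph along small separators is a standard way to find highly connected parts; see [4] for related partitions. We need the following weighted version.

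**Lemma 6.** *Machine $i$ can compute in polynomial time a number $\lambda_i\le2\cdot\mathrm{OPT}$ and a partition of $S_i$ into $O(k\log W)$ sets such that each set $K$ is $\lambda_i$-connected, and every non-empty $X\subseteq K$ satisfies*
$$K\subseteq B(X,\lambda_i)\qquad\text{or}\qquad w(K\cap B(X,\lambda_i))\ge w(X)+\gamma w(K). \tag{2}$$

*Proof.* Given $\lambda$, join the points of $S_i$ at distance at most $\lambda$, and proceed in phases. A phase starts with the subgraph induced by the points not yet placed, of total weight $W'$. While some component can be disconnected by deleting vertices of total weight less than $\gamma W'$, delete such vertices, found by minimum cut computations. Declare failure if there are ever more than $k$ components. Otherwise, output the final components and pass the deleted vertices to the next phase.

Each deletion increases the number of components. So a phase makes fewer than $k$ deletions and passes on less than $W'/2$ weight, and there are $O(\log W)$ phases. If $K$ is output and $K\not\subseteq B(X,\lambda)$, then $(K\cap B(X,\lambda))\setminus X$ disconnects $K$. Its weight is thus at least $\gamma W'\ge\gamma w(K)$, which proves (2).

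Let $\lambda_i$ be the smallest distance in $S_i$, zero included, for which there is no failure. The largest such distance not exceeding $2\cdot\mathrm{OPT}$ cannot fail, since failure would exhibit $k+1$ points more than $2\cdot\mathrm{OPT}$ apart. □

The machine breaks every set of weight less than $s$ into singletons, which also satisfy (2). We call the resulting sets *cells*. For a cell $K$, let $\mu_K(X)=w(K\cap X)/w(K)$. The machine draws $s$ independent samples from $\mu_K$, and $\hat\mu_K$ denotes their empirical distribution. For a singleton, $\hat\mu_K=\mu_K$ is described by one point.

With probability at least $1-1/n$, every cell $K$ and every set $X=B(A,\rho)$ with $A\subseteq S$ and $|A|\le k$ satisfy
$$\big|\sqrt{\hat\mu_K(X)}-\sqrt{\mu_K(X)}\big|\le\eta.$$
Indeed, a fixed pair $(K,X)$ fails with probability at most $2e^{-s\eta^2}$. This is Okamoto's inequality [14], and it follows from the Chernoff bound and $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$. There are at most $n^{k+2}$ pairs with $X\ne\emptyset$. We assume this event from now on. For all such pairs, it implies
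$$|\hat\mu_K(X)-\mu_K(X)|\le2\eta,\qquad \mu_K(X)\ge\hat\mu_K(X)-2\eta\sqrt{\hat\mu_K(X)}, \tag{3}$$
$$\hat\mu_K(X)=0\ \Longrightarrow\ \mu_K(X)\le\eta^2. \tag{4}$$

By (2), $\mu_K(B(p,\lambda_i))\ge\gamma$ for each $p\in K$. So, by (4), every point of $K$ is within $\lambda_i$ of a sample from $K$. In a connected graph, if a dominating set induces several components, then two of them can be joined by adding at most two vertices. The machine can therefore extend the sample to a $\lambda_i$-connected set $V_K\subseteq K$ of at most $3s$ points.

The summary of machine $i$ consists of $\lambda_i$ and the triples $(V_K,\hat\mu_K,w(K))$. Each set from Lemma 6 contributes $O(s)$ words, so the summary has size
$$\sigma=O(ks\log W)=O(k^6\log n\log W).$$
Let $V=\bigcup_K V_K$. We consider only guesses $r\ge\max_i\lambda_i/2$.

### 4.2 A Feasibility Test

Fix a radius $\rho\ge2r$. Call $c\in V$ *eligible* for a cell $K$ if $\hat\mu_K(B(c,\rho))\ge\zeta$. By (2) and (3),
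$$K\cap B(c,\rho-2r)\ne\emptyset\ \Longrightarrow\ \hat\mu_K(B(c,\rho))\ge\gamma-2\eta\ge\gamma/2, \tag{5}$$
so every such $c$ is eligible. For $A\subseteq V$, let $A_K$ be the set of its members eligible for $K$, and define
$$a_K=\hat\mu_K(B(A,\rho-2r)),\qquad b_K=\hat\mu_K(B(A_K,\rho)),$$
$$f_K(A)=\min\{1,\ (1-\theta)b_K+\theta(1+\gamma/2)a_K\}.$$
This is the fraction of $K$ that we allow to be sent to $A$. It is monotone in $A$ and is at least $(1-\theta)b_K+\theta a_K$. Centers $(M,\nu)$, with $M\subseteq V$ and $\nu(M)\le k$, *pass the test at radius $\rho$* if
$$\sum_K w(K)f_K(A)+L\nu(M\setminus A)\ge W\qquad\text{for all }A\subseteq M. \tag{6}$$

**Lemma 7.** *The central machine can decide (6) in polynomial time. If (6) holds, it can compute quotas under which every machine can assign its points within distance $\rho$.*

*Proof.* Build a network in which the source feeds each cell $K$ with capacity $w(K)$. For each sampled point $p\in K$, the cell feeds two nodes:

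- The first has capacity $(1-\theta)w(K)\hat\mu_K(p)$ and is joined to the centers within $\rho$ of $p$ that are eligible for $K$.
- The second has capacity $\theta(1+\gamma/2)w(K)\hat\mu_K(p)$ and is joined to the centers within $\rho-2r$ of $p$. These are eligible by (5).

Each center $c$ feeds the sink with capacity $L\nu(c)$. The cheapest cut whose sink side contains exactly the centers in $A$ has the value on the left of (6). So (6) holds if and only if there is a flow of value $W$.

Let $x_K(c)$ be the amount that such a flow sends from $K$ to $c$. By flow integrality, we can round each $x_K(c)$ up or down to an integer $q_K(c)$ so that $q_K(M)=w(K)$ and $\sum_Kq_K(c)\le L\nu(c)$. The quotas of a machine are the sums of $q_K$ over its cells.

By (1), it remains to show that $q_K(A)\le w(K\cap Y)$ for all $A\subseteq M$, where $Y=B(A,\rho)$. We may assume that $A$ is non-empty, that all its members are eligible for $K$, and that $K\not\subseteq Y$. Then $K$ is not a singleton, so $w(K)\ge s\ge100k^4$. Let $X=K\cap B(A,\rho-2r)$.

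If $X\neq\emptyset$, then $\mu_K(Y)\ge\mu_K(X)+\gamma$ by (2). Hence, by (3),
$$f_K(A)\le(1-\theta)\mu_K(Y)+\theta\mu_K(X)+2\eta+\frac{\theta\gamma}2\le\mu_K(Y)-\frac1{32k^2}+\frac1{100k^2}.$$
If $X=\emptyset$, then $a_K=0$ and $\sqrt{b_K}\ge\sqrt\zeta\ge1/(3k)$. Hence, by (3),
$$\mu_K(Y)-f_K(A)\ge\sqrt{b_K}\big(\theta\sqrt{b_K}-2\eta\big)\ge\frac1{3k}\Big(\frac1{24k^2}-\frac1{100k^2}\Big).$$
In both cases $f_K(A)\le\mu_K(Y)-1/(100k^3)$. Therefore $q_K(A)\le w(K)f_K(A)+k\le w(K\cap Y)$. □

**Lemma 8.** *If $S$ can be assigned to $(M,\nu)$ within distance $\rho-2r$, then $(M,\nu)$ passes the test at radius $\rho$.*

*Proof.* By (1), it suffices to prove $f_K(A)\ge\mu_K(X)$ for $X=K\cap B(A,\rho-2r)$. Assume $X\ne\emptyset$. By (5), $B(X,2r)\subseteq B(A_K,\rho)$.

If $b_K=1$ and $a_K\ge1-\gamma/3$, then $f_K(A)=1$. Otherwise, $b_K-a_K\ge\gamma/3$. This is immediate when $b_K=1$, and when $b_K<1$, (2) and (3) give $b_K-a_K\ge\gamma-4\eta$. Thus $f_K(A)\ge a_K+(1-\theta)\gamma/3\ge a_K+2\eta\ge\mu_K(X)$. □

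**Theorem 9.** *There is a two-round summary algorithm that computes a 5-approximation with probability at least $1-1/n$. It uses $O(n/m+m\sigma)$ space and $O(\sigma)$ average communication per machine. Its running time is $(m\sigma)^{O(k)}$ times a polynomial in the input size.*

*Proof.* For each guess $r$, test all multisets of $k$ points of $V$ at radius $5r$. For $r=\mathrm{OPT}$, moving each optimal center to a point of $V$ within $2r$ gives a solution of cost at most $3r$. It passes the test by Lemma 8. Lemma 7 supplies the quotas. □

### 4.3 Choosing the Centers in Polynomial Time

From now on, $\rho=6r$. We round fractional centers separately in each connected part of the sample. This can leave a part with a very small excess of weight. The optimal solution may dispose of that excess through points we have not seen, so we cannot afford an extra center in every such part. Instead, we link these parts into paths, and open one extra center for each path.

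Split $V$ into its maximal $2r$-connected subsets. Each $V_K$ lies in one of them, and the union of the cells belonging to one subset is a *region*. For a region $C$, define
$$V_C=V\cap C,\qquad \hat w_C=\sum_{K\subseteq C}w(K)\hat\mu_K,\qquad F_C(A)=\sum_{K\subseteq C}w(K)f_K(A).$$
For $x\in V_C$, let $M_x$ be the net of $V_C$ rooted at $x$. Its tree edges have length at most $4r$. Let $y_x$ be given by Lemma 2, with weights $\hat w_C$ and radius $2r$. Let $k_C$ be the least integer such that

- (a) $k_C\ge y_x(M_x)-3\eta w(C)/L$ for all $x\in V_C$, and
- (b) $k_C\ge w(C)/L+1/2$ if some $v\in V_C$ has $\hat w_C(B(v,2r))<L/4$.

The *excess* of $C$ is $e_C=w(C)-k_CL$, and $C$ is *roomy* if $e_C\le-L/2$. Since $Ly_x(M_x)\ge w(C)$, condition (a) gives
$$\sum_C\max\{e_C,0\}\le3\eta W<E,\qquad\text{where }E=\frac{L}{50k}. \tag{7}$$
It also gives $k_C\ge1$.

For $x\in V\setminus C$, let $\kappa(C,x)=\infty$ if $C$ is roomy or $F_C(M_x)\ge E$, and let $\kappa(C,x)=F_C(M_x)$ otherwise. This measures how much excess $C$ can get rid of when the region of $x$ is rooted at $x$. For distinct regions, define the symmetric capacity
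$$u(C,D)=\frac1{2k^3}\min\Big\{\min_{x\in V_D}\kappa(C,x),\ \min_{x\in V_C}\kappa(D,x)\Big\}.$$

**Algorithm 2** Clustering the Summaries

*Input:* the summaries and a guess $r$

1. Compute a maximum flow $g$ between the regions under the capacities $u$, with positive excesses as supplies and negative excesses as demands. Write $g(D,C)=-g(C,D)$ and $e'_C=e_C-\sum_Dg(C,D)$.
2. Call $C$ *active* if $e'_C>0$, and order the active regions by non-increasing $e'_C$. For active $C$, let $t_C=e'_C/k^2$, and let $U(C)$ be the component of $C$ in the graph of pairs with $u\ge t_C$. Call $C$ a *leader* if $U(C)$ contains no earlier active region.
3. Draw an arc from a leader $C$ to an earlier leader $C'$ if $\kappa(D,x)\ge2k^3t_C$ for some $D\in U(C)$, $D'\in U(C')$ and $x\in V_{D'}$. Fix one such $x$ as the *witness* of the arc. Cover the leaders by the fewest vertex-disjoint directed paths.
4. For each arc of these paths, make its witness the root of the region containing it. Choose the other roots arbitrarily. Write $M_C=M_x$ for the net of a region $C$ with root $x$.
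5. In each region, take $y=y_x$. If $y(M_C)<k_C$, increase $y$ at the root until $y(M_C)=k_C$. Compute $\nu$ by applying Lemma 3 to the numbers $y(c)+1/(2k)$.
6. Open one *extra* center at the root of the last leader of each path.
7. Succeed if at most $k$ centers are open and they pass the test at radius $6r$.

The sets $U(C)$ of distinct leaders are disjoint. Indeed, if $C'$ is earlier than $C$, then $t_{C'}\ge t_C$, so an intersection would put $C'$ in $U(C)$. At most one path arc enters each leader, so line 4 prescribes at most one root per region. The digraph in line 3 is acyclic, so a minimum path cover is found by the classical reduction to bipartite matching. Hence the algorithm runs in polynomial time.

For the analysis, let $r=\mathrm{OPT}$. An optimal center is *attached* to $C$ if it is within $r$ of $V_C$. It is attached to at most one region. Let $k_C^*$ be the number of centers attached to $C$. Every center serving a point of $V_C$ is attached to $C$, so there are at most $k$ regions, and every net has at most $k$ points. Weight of $C$ is *stray* if the optimal center serving it is not attached to $C$.

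**Lemma 10.** *Each cell $K$ has at most $\eta^2w(K)$ stray weight, and each region $C$ has $k_C\le k_C^*$.*

*Proof.* Let $K\subseteq C$. The balls of radius $r$ around the centers not attached to $C$ contain no sample from $K$. So (4) gives the first claim.

Let $A\subseteq V_C$ have pairwise distances greater than $2r$. Its points are served by $|A|$ distinct attached centers, which serve nothing outside $B(A,2r)$. Allowing for stray weight and the error in (3), we get
$$\hat w_C(C\setminus B(A,2r))\le(k^*_C-|A|)L+3\eta w(C).$$
By Lemma 2, $k_C^*$ satisfies (a). If $\hat w_C(B(v,2r))<L/4$, then taking $A=\{v\}$ gives $w(C)\le k_C^*L-3L/4+E$. So $k_C^*$ also satisfies (b). □

**Lemma 11.** *Let $D$ be a region and $x\in V\setminus D$.*

*(i) If $\hat w_D(B(c,6r))\ge L/(5k)$ for some $c\in M_x$, then $\kappa(D,x)=\infty$.*

*(ii) $\kappa(D,x)$ is at least $2k^3$ times the stray weight of $D$ in $B(M_x,4r)$.*

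*Proof.* (i) The cells for which $c$ is not eligible contribute at most $\zeta W\le L/(8k)$ to $\hat w_D(B(c,6r))$. Hence $F_D(M_x)\ge(1-\theta)\big(\frac L{5k}-\frac L{8k}\big)\ge E$.

(ii) By (5), a cell $K\subseteq D$ that meets $B(M_x,4r)$ contributes at least $(1-\theta)\gamma w(K)/2\ge w(K)/(8k)$ to $F_D(M_x)$. Its stray weight is at most $\eta^2w(K)$, and $1/(8k\eta^2)\ge2k^3$. □

**Lemma 12.** *For $r=\mathrm{OPT}$, Algorithm 2 opens at most $k$ centers.*

*Proof.* In line 5 we have $k_C\le y(M_C)\le k_C+3\eta k$, and the added terms sum to at most $1/2$. So this line opens exactly $k_C$ centers in $C$. We must show that $k-\sum_Ck_C$ paths suffice to cover the leaders.

Call an optimal center *regular for $C$* if it is attached to $C$, and either $C$ is roomy or the center serves at least $L/(4k)$ weight of $C$. Call it *spare* if it is regular for no region. Let $k^\circ_C$ count the centers regular for $C$. We claim that $k_C\le k_C^\circ$. For roomy $C$, this is Lemma 10. For other regions, it follows from
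$$k_CL<w(C)+\frac L2\le k_C^\circ L+\frac L4+\eta^2W+\frac L2<(k_C^\circ+1)L.$$
Call $C$ a *surplus* region if $k_C^\circ>k_C$. The surplus regions and spare centers together number at most $k-\sum_Ck_C$. We construct at most one path for each of them, in three steps.

*Step 1: the optimal solution respects $u$.* For $C\ne D$, let $g^*(C,D)$ be the weight of $C$ served by centers regular for $D$. We show that $g^*(C,D)\le u(C,D)$. Suppose this weight is positive. It is stray and lies within $2r$ of $V_D$, hence within $4r$ of $M_x$ for every $x\in V_D$. Lemma 11(ii) gives $\kappa(C,x)\ge2k^3g^*(C,D)$.

In the other direction, we show that $\kappa(D,x)=\infty$ for every $x\in V_C$. We may assume that $D$ is not roomy. Let $o$ be regular for $D$ and serve $p\in C$. The point $p$ is within $2r$ of $V_C$, and thus within $4r$ of some $c\in M_x$. So $B(o,r)\subseteq B(c,6r)$, and $\hat w_D(B(c,6r))\ge L/(4k)-2\eta W\ge L/(5k)$. Lemma 11(i) applies.

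*Step 2: charging the leaders.* Let $C$ be a leader. If $U(C)$ contains a surplus region, charge $C$ to that region. No region is charged twice, and these leaders form one-vertex paths.

Otherwise, let $\mathcal X\subseteq U(C)$ consist of the regions reachable from $C$ by steps $(D,D')$ with $u(D,D')\ge t_C$ and $g(D,D')<u(D,D')$. Since $g$ is a maximum flow, $e'$ is non-negative on $\mathcal X$. Let $z$ be the weight of the regions in $\mathcal X$ that is served by spare centers. The centers regular for regions in $\mathcal X$ have total capacity $L\sum_{D\in\mathcal X}k_D$. Therefore
$$k^2t_C=e'_C\le e'(\mathcal X)\le z+\sum_{D\in\mathcal X,\ D'\notin\mathcal X}\big(g^*(D,D')-g(D,D')\big).$$
By Step 1, a term with $g=u$ is non-positive. Every other term has $u<t_C$, and so is at most $2t_C$. There are at most $k^2/4$ terms, whence $z\ge k^2t_C/2$.

Since every $k_D\ge1$, the regions and spare centers together number at most $k$. They thus form at most $k^2/4$ pairs. So some spare center $o$ serves at least $t_C$ weight of some region $D\in U(C)$. Charge $C$ to $o$.

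*Step 3: the leaders charged to a spare center form a path.* Let $C$ and an earlier leader $C'$ be charged to $o$, through regions $D\in U(C)$ and $D'\in U(C')$. Choose $x\in V_{D'}$ within $2r$ of a point of $D'$ served by $o$. Then $d(x,o)\le3r$.

If $o$ is not attached to $D$, the weight it serves in $D$ is stray and lies within $4r$ of $x$. So $\kappa(D,x)\ge2k^3t_C$ by Lemma 11(ii). If $o$ is attached to $D$, then $D$ is not roomy, because $o$ is spare. Take $v\in V_D$ within $r$ of $o$. By (b), $\hat w_D(B(v,2r))\ge L/4$. Since $B(v,2r)\subseteq B(x,6r)$, Lemma 11(i) gives $\kappa(D,x)=\infty$.

In both cases there is an arc from $C$ to $C'$. So the leaders charged to $o$, listed from latest to earliest, form a path. □

**Lemma 13.** *For $r=\mathrm{OPT}$, the centers opened by Algorithm 2 pass the test at radius $6r$.*

*Proof.* Fix $A\subseteq M=\bigcup_CM_C$, and put
$$\Delta_C=w(C)-F_C(A)-L\nu(M_C\setminus A).$$
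We must show that $\sum_C\Delta_C\le0$. If $M_C\subseteq A$, then $a_K=b_K=1$ for every cell of $C$, so $\Delta_C=0$. If $M_C\cap A=\emptyset$, then $\Delta_C\le e_C$.

Suppose some region $C$ is of neither kind. Let $Z=M_C\setminus A$ induce $j\ge1$ components. In the $i$-th component, choose a vertex $z_i$ with a tree neighbor $c_i\in A$. Consider the assignment of $\hat w_C$ given by Lemma 2. By (5), a sample of a cell $K$ that is assigned to $A$ is counted in both $a_K$ and $b_K$. A sample assigned to $z_i$ is within $6r$ of $c_i$, so it is counted in $b_K$ if $c_i$ is eligible for $K$. For each $i$, the exceptions have total weight at most $\zeta W\le L/(8k)$. Hence
$$\sum_{K\subseteq C}w(K)(1-a_K)\le Ly(Z),\qquad \sum_{K\subseteq C}w(K)(1-b_K)\le L(y(Z)-j)+\frac{jL}{8k}.$$
Combining these with coefficients $\theta$ and $1-\theta$ gives $w(C)-F_C(A)\le L(y(Z)-j)+jL/(4k)$. Lemma 3 gives $\nu(Z)\ge y(Z)+j/(2k)-j$. So $\Delta_C\le-L/(4k)$, and $\sum_C\Delta_C\le0$ by (7).

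In the remaining case, each net is contained in $A$ or disjoint from it. Let $\mathcal X$ be the set of regions whose nets are disjoint from $A$, and let $F=\sum_{C\in\mathcal X}F_C(A)$. Suppose that $\sum_C\Delta_C>0$. By (7), this implies that $0\le F<e(\mathcal X)<E$, and that $\mathcal X$ contains no roomy region and no extra center. Consequently,
$$\kappa(D,x)\le F\qquad\text{whenever $D\in\mathcal X$ and $x$ is the root of a region outside $\mathcal X$}. \tag{8}$$
Thus $u\le F/(2k^3)$ on every pair leaving $\mathcal X$, and
$$e'(\mathcal X)\ge e(\mathcal X)-k^2\cdot\frac F{2k^3}>\frac F2.$$
So $\mathcal X$ contains an active region, and its earliest one, $C$, has $e'_C>F/(2k)$. Equivalently, $2k^3t_C>F$. No pair with $u\ge t_C$ therefore leaves $\mathcal X$. It follows that $U(C)\subseteq\mathcal X$ and that $C$ is a leader.

As $C$ has no extra center, its path continues to an earlier leader $C'$. The witness $x$ of this arc is the root of a region $D'\in U(C')$, and $\kappa(D,x)\ge2k^3t_C>F$ for some $D\in U(C)$. By (8), $D'\in\mathcal X$. Since $t_{C'}\ge t_C$, all of $U(C')$ lies in $\mathcal X$. In particular $C'\in\mathcal X$, contradicting the choice of $C$. □

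We can now state our main result.

**Theorem 14.** *Weighted balanced $k$-center has a polynomial-time two-round MPC algorithm that computes a 6-approximation in any metric space with probability at least $1-1/n$. It uses $O(n/m+m\sigma)$ space and $O(\sigma)$ average communication per machine, where $\sigma=O(k^6\log n\log W)$.*

*Proof.* In the first round, the machines send the summaries of Section 4.1. The central machine runs Algorithm 2 for increasing guesses, recomputing the nets $M_x$ when needed to save space. By Lemmas 12 and 13, it accepts a guess $r\le\mathrm{OPT}$. In the second round, it sends the centers and the quotas of Lemma 7, which yield an assignment of cost at most $6r$. □

## 5 Lower Bounds

The following bounds concern the choice of centers alone. They hold even if the final assignment is computed optimally, with access to the whole input.

**Theorem 15.** *Fix $\beta>0$. Consider a randomized summary algorithm in which, whenever $W=O(n^3)$, each machine sends at most $(km)^{O(1)}n^{1-\beta}$ points.*

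*(i) It cannot guarantee cost less than $5\cdot\mathrm{OPT}$ with probability $1/2$ on all instances with $\mathrm{OPT}>0$, even for $k=7$.*

*(ii) If it runs in polynomial time and guarantees cost less than $6\cdot\mathrm{OPT}$ with probability $1/2$ on all such instances, then NP = RP.*

*Proof.* Take a set cover instance with universe $I\neq\emptyset$, family $\mathcal R$, and budget $1\le h\le|\mathcal R|$. Let $J=|I|+|\mathcal R|$, $k=2J+h$ and $G=10k+2$. Create a *gadget* for each element and each set. A gadget has one *heavy* point and $G$ groups of $N$ *light* points. Each group has its own machine, and one more machine holds the heavy points. Since $k$ and $m$ do not depend on $N$, we can choose $N\ge J$, polynomial in $J$, so that each machine sends at most $N/(30J)$ points.

Light points have weight 1 in set gadgets and weight $\omega=|\mathcal R|GN+1$ in element gadgets. Let $L=\omega(GN+|I|+1)$. The heavy point brings the total weight of a set gadget to $2L$, and that of an element gadget to $2L+\omega$. Its weight thus exceeds $L$, and $W=O(n^3)$. The gadgets of $i$ and $R$ are *incident* if $i\in R$.

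In the *reference metric*, distinct points of one gadget are at distance 2, light points of incident gadgets are at distance 5, and all other distances are 6.

*The hidden metric.* Suppose a cover of size at most $h$ exists. Fix one, and choose a set $R(i)\ni i$ from it for each element $i$. In each gadget, mark a random point of group 1 and a random point of group 2 as *anchors*. In the gadgets of the elements and of the sets in the cover, mark as a *portal* a random point of a random group among $3,\dots,G$. All choices are uniform and independent. Unmarked points are *ordinary*. Form a graph with edges of

- length 2 within each group, and between ordinary points of the same gadget;
- length 1 from each anchor to the ordinary points of its gadget outside its own group;
- length 1 between the portals of $i$ and $R(i)$;
- length 5 between ordinary light points of incident gadgets.

The hidden metric is the shortest-path metric of this graph, truncated at 6.

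In this metric $\mathrm{OPT}=1$. Open centers at the anchors and at the portals of the sets. The latter serve all portals. Each gadget has at most $2L$ weight left. Its two anchors serve the remaining light points, whose total weight is below $L$, and share the heavy point. No smaller cost is possible, because $n>k$.

The two metrics agree within each group. They also agree on ordinary points. Indeed, no edge of length 1 joins two ordinary points. Moreover, a path between ordinary points that uses an edge between portals has length at least 5, with equality only if its ends are light points of incident gadgets.

Call an ordinary point *plain* if it does not share a group with a portal. A plain point $x$ is at distance at least 4 from every portal. Hence:

$(*)$ If $y$ lies in a different gadget from a plain point $x$ and $d(x,y)<6$, then $d(x,y)=5$, the point $y$ is light, and the two gadgets are incident.

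Run the algorithm on both metrics with the same random bits. The messages are the same, and the reference run is independent of the marks. A marked point is sent with probability at most $3J/(30J)=1/10$. A center of the reference run lies in a portal's group with probability at most $k/(G-2)=1/10$. So, with probability at least $4/5$, both runs return the same centers, all of them plain.

*Proof of (i).* Take $I=\{1,2\}$, $\mathcal R=\{I\}$ and $h=1$, so that $k=7$. By $(*)$, plain centers with cost below 5 must serve each gadget from within. This requires $3+3+2>7$ centers. So the success probability on a random hidden metric is at most $1/5$.

*Proof of (ii).* Suppose that plain centers achieve cost below 6 in the hidden metric. By $(*)$, each heavy point is served within its gadget, so each gadget has at least two centers. At most $h$ gadgets have more, and we call these *rich*.

We claim that each element gadget is rich or is incident to a rich gadget. Otherwise, it sends at least $\omega$ weight to incident set gadgets, each of which has capacity $2L$ and weight $2L$. Such a gadget can send out only its light points, and so can receive at most $GN$ weight. This contradicts $\omega>|\mathcal R|GN$.

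The rich sets, together with one set containing each rich element, therefore form a cover of size at most $h$. Thus, if such a cover exists, the reference run reveals one with probability at least $1/2-1/5$. That run can be simulated in polynomial time without knowing a cover, and the result can be checked. So set cover is in RP. □

## 6 Streaming Model

Theorem 4 applies to any coreset. We combine it with the threshold algorithm of Charikar et al. [6], run at several scales as in Guha [9] and McCutchen and Khuller [12]. As in [13], the output is a multiset of centers with an assignment of the stored weights.

**Theorem 16.** *For $0<\varepsilon\le1/2$, there is a deterministic one-pass streaming algorithm for weighted balanced $k$-center in any metric space with factor $13+\varepsilon$, using $O(k\varepsilon^{-1}\log(1/\varepsilon))$ words.*

*Proof.* Store the stream until $k+1$ distinct points have arrived, and let $t_0\le\mathrm{OPT}$ be half their minimum distance. Let $H=\lceil\log_{1+\varepsilon}(2/\varepsilon)\rceil$ and $a=(1+\varepsilon)^H$. Feed the stream to $H$ copies of the following procedure, with initial thresholds $t=t_0(1+\varepsilon)^j$ for $0\le j<H$. An arriving point gives its weight to a stored point within distance $2t$ if there is one, and is stored otherwise. Whenever $k+1$ points are stored, multiply $t$ by $a$ and reinsert them.

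Stored points are more than $2t$ apart, so $t$ grows only while $t<\mathrm{OPT}$. The possible thresholds of the copies include all values $t_0(1+\varepsilon)^i$ with $i\ge0$. Hence the smallest final threshold satisfies $t\le(1+\varepsilon)\mathrm{OPT}$. In that copy, each input point is within $2t(1+1/a+1/a^2+\cdots)\le2(1+\varepsilon)t$ of its representative. The copy thus holds a $2(1+\varepsilon)^2$-coreset. Apply Theorem 4 and rescale $\varepsilon$. □

## 7 Conclusion

We lowered the two-round approximation factor for balanced $k$-center from 27 to 13 with unchanged resources, and to 6 with summaries of size $O(k^6\log n\log W)$. For summary algorithms, the best possible factor is 6 in polynomial time, unless NP = RP, and 5 with unrestricted time. We do not know whether these factors can be reached with summaries of size nearly linear in $k$. Our lower bounds also leave open whether other communication patterns can match the sequential factor of 5 in polynomial time and a constant number of rounds.

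## References

[1] H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson. Centrality of trees for capacitated $k$-center. *Math. Program.*, 154:29–53, 2015.

[2] J. Bar-Ilan, G. Kortsarz, and D. Peleg. How to allocate network centers. *J. Algorithms*, 15(3):385–415, 1993.

[3] M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni. Distributed balanced clustering via mapping coresets. In *Proc. NIPS*, pages 2591–2599, 2014.

[4] V. Borozan, M. Ferrara, S. Fujita, M. Furuya, Y. Manoussakis, N. Narayanan, and D. Stolee. Partitioning a graph into highly connected subgraphs. arXiv:1401.2696, 2014.

[5] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, and X. Wu. The power of uniform sampling for coresets. In *Proc. FOCS*, 2022.

[6] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.*, 33(6):1417–1440, 2004.

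[7] M. Cygan, M. Hajiaghayi, and S. Khuller. LP rounding for $k$-centers with non-uniform hard capacities. In *Proc. FOCS*, pages 273–282, 2012.

[8] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[9] S. Guha. Tight results for clustering and summarizing data streams. In *Proc. ICDT*, pages 268–275, 2009.

[10] S. Khuller and Y. J. Sussmann. The capacitated $k$-center problem. *SIAM J. Discrete Math.*, 13(3):403–418, 2000.

[11] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley. Fast distributed $k$-center clustering with outliers on massive data. In *Proc. NIPS*, pages 1063–1071, 2015.

[12] R. M. McCutchen and S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. In *Proc. APPROX*, pages 165–178, 2008.

[13] K. Mirjalali and H. Zarrabi-Zadeh. Massively parallel and streaming algorithms for balanced clustering. Preliminary version: Improved algorithms for distributed balanced clustering, in *Proc. TTCS*, pages 72–84, 2020.

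[14] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 10:29–35, 1959.

[15] M. Prabhu, C. Schwiegelshohn, and S. Shyam. The price of capacities for clustering coresets. arXiv:2612.07399, 2026.
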